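# A determinantal limit law for local sensitivity analyses of network equilibrium arc flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of equilibrium arc flows with respect to tolls is determined by the cost Jacobian and by a reduced space spanned by differences of minimum-cost paths. The behavior of this space under refinement of the trip table is determined here. It is assumed that total demand and the set of congestible arcs are fixed, that the costs of these arcs have a continuous positive definite Jacobian, and that all other arcs have constant costs. For every weakly convergent sequence of trip tables, the distribution of the reduced space over toll vectors is shown to converge to an explicit determinantal law. No sampling or smoothness assumption is made on demand. It follows that local sensitivities are correct on average but in general do not converge, and their limiting mean-square error is obtained exactly. In a three-arc example this error is three times that of predicting no change.

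## 1. Introduction

Derivatives of equilibrium arc flows (Tobin and Friesz, 1988) are used to forecast the effects of tolls and to drive algorithms for network design (Friesz et al., 1990). Cho, Smith and Friesz (2000) freed them from path variables. They showed that near a nondegenerate equilibrium the arc flows move in a fixed subspace, here called the *reduced space*, which together with the cost Jacobian determines the derivative. Later work clarified when derivatives and directional derivatives exist (Patriksson and Rockafellar, 2003; Patriksson, 2004; Lu, 2008).

These results concern infinitesimal perturbations for one trip table. However, a trip table is a discretization of a dispersed population (Daganzo, 1980), and when it has many entries, a toll of practical size changes the minimum-cost paths of many of them. One would like to know whether the derivative still predicts the response, and whether it settles down as the table is made more accurate.

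We answer both questions for networks with a fixed set of congestible arcs, whose cost Jacobian is continuous and positive definite, and any number of constant-cost arcs. Our central result (Theorem 4.1) is that along *every* weakly convergent sequence of trip tables, the reduced space has a limit law. At almost every toll vector, this is the law of the span of a fixed subspace and a random set of path differences, chosen with probability proportional to a determinant. The limiting population may have atoms or singular parts, the costs may be asymmetric, and the tables may be chosen in any way. By compactness, the theorem applies on any bounded set of tolls to a subsequence of every sequence of such networks with the same cost function and total demand.

Theorem 4.2 then gives the derivative of the limiting flows, the exact limiting error of local linearization, and a necessary and sufficient condition for this error to vanish. The limit statements concern averages over toll vectors. They give neither a rate of convergence nor the behavior at one prescribed toll.

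Several ingredients are known. Sensitivity formulas for smooth route-choice models are given by Davis (1994) and Fosgerau et al. (2024), among others. For independent random samples, determinant weights occur in the distribution of regression quantiles (Koenker and Bassett, 1978), and Noorani et al. (2024) show that the derivative of an empirical quantile is asymptotically unbiased with nonvanishing variance. The latter is a scalar analogue of Theorem 4.2. The identities in Lemma 3.4 are variants of standard ones for determinantal measures (Lyons, 2003; Dereziński and Mahoney, 2021). Finally, weak continuity of minors (Ball, 1977; Tartar, 1979) constrains any limit law of Jacobians, but it does not identify the law (see Section 4.4). The main new step here is Lemma 4.3, which obtains a product structure with no independence assumption.

## 2. Equilibrium network flow problems

Consider a network with finitely many *origin–destination pairs* $w\in W$, whose demands $T_w>0$ sum to one. A set $A$ of $\alpha$ arcs is *congestible*. All other arcs, such as connectors and local streets, have constant costs. The *pattern* of a path is its incidence vector $p\in\{0,1\}^\alpha$ on $A$. We fix a set $P\subseteq\{0,1\}^\alpha$, with $|P|\ge2$, containing every pattern that occurs. The choice $P=\{0,1\}^\alpha$ is always allowed.

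Let $\xi^w_p$ be the least constant cost of a path for $w$ with pattern $p$. Only differences matter, so we may normalize $\min_p\xi_p^w=0$. If the cost vectors $t$ on $A$ range over a bounded set and $b>\sup\|t\|_1$, then a pattern with $\xi^w_p\ge b$ never has minimum cost. Hence larger values, including the value $+\infty$ for missing patterns, may be replaced by $b$. We call $\xi^w\in R^P$ the *type* of $w$.

**Definition 2.1.** A *population* is a Borel probability measure $\mu$ on $R^P$. A *trip table* is a finitely supported population, $\nu=\sum_wT_w\delta_{\xi^w}$.

Convergence of populations always means weak convergence. Since the populations on $[0,b]^P$ form a compact set, every sequence of networks with $\alpha$ congestible arcs has a subsequence whose trip tables converge.

For $t\in R^\alpha$, let

$$\varphi_\xi(t)=\min_{p\in P}(\xi_p+p\cdot t),\qquad \Phi_\mu(t)=\int[\varphi_\xi(t)-\varphi_\xi(0)]\,d\mu(\xi),$$

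and let $R_\xi(t)$ be the set of minimizing patterns. We write $R_w$ for $R_{\xi^w}$. The *loading set* $X_\mu(t)\subseteq[0,1]^\alpha$ is the set of supergradients of the concave function $\Phi_\mu$ at $t$. For a trip table,

$$X_\nu(t)=\sum_wT_w\operatorname{conv}R_w(t),\tag{1}$$

which is the set of flows on $A$ that arise when everyone takes a minimum-cost path.

Let $E$ be the set of two-element subsets $e=\{p,q\}$ of $P$. Fix orderings of $P$ and $E$, and for $p$ preceding $q$ put

$$v_e=p-q,\qquad o_e(\xi)=\xi_q-\xi_p .$$

Then $p$ and $q$ have equal cost for type $\xi$ iff $v_e\cdot t=o_e(\xi)$. A subspace spanned by some of the $v_e$, including $\{0\}$, is called a *tie space*. There are finitely many tie spaces.

## 3. Perturbation systems

The following condition on the arc-cost function is assumed throughout.

**C1** (*Positive definiteness*). The function $c$ is continuously differentiable on a neighborhood of $[0,1]^\alpha$, and $\nabla c(f)$ is positive definite, though not necessarily symmetric, for all $f\in[0,1]^\alpha$.

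For a *toll vector* $\varepsilon\in R^\alpha$, a flow $f$ is an *equilibrium* for $\mu$ iff

$$f\in X_\mu(t),\qquad t=c(f)+\varepsilon.\tag{2}$$

For trip tables this is the usual user equilibrium.

**Lemma 3.1.** *System (2) has a unique solution $(t_\mu(\varepsilon),f_\mu(\varepsilon))$, which is Lipschitz in $\varepsilon$, uniformly in $\mu$. If $\mu_n\to\mu$, then $f_{\mu_n}\to f_\mu$ locally uniformly, and $\nabla f_{\mu_n}\to\nabla f_\mu$ weak-star in $L^\infty$.*

**Proof.** Existence follows from Kakutani's theorem. By C1, $c$ is strongly monotone on the cube, with some modulus $\gamma>0$. By concavity, solutions for $\varepsilon$ and $\varepsilon'$ satisfy $(f-f')\cdot(t-t')\le0$. Hence

$$\gamma\|f-f'\|^2\le-(f-f')\cdot(\varepsilon-\varepsilon'),$$

which gives uniqueness and the Lipschitz bound.

If $\mu_n\to\mu$, then the uniformly Lipschitz functions $\Phi_{\mu_n}$ converge to $\Phi_\mu$ pointwise, and thus locally uniformly. The supergradient inequality passes to the limit, so every limit point of $f_{\mu_n}(\varepsilon)$ equals $f_\mu(\varepsilon)$. Both convergence claims now follow from the uniform Lipschitz bound. □

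In particular, $(t,f)\mapsto t-c(f)$ maps the graph of $X_\mu$ bijectively onto $R^\alpha$.

### 3.1. The reduction method

The *reduced space* of a trip table $\nu$ is the tie space

$$L_\nu(\varepsilon)=\operatorname{span}\{v_e: e\subseteq R_w(t_\nu(\varepsilon))\text{ for some }w\}.$$

If the columns of $B$ form a basis of a subspace $\Lambda$ and $C$ is positive definite, let

$$M(\Lambda,C)=B(B^TCB)^{-1}B^T,$$

with $M(\{0\},C)=0$. This matrix has range $\Lambda$. Writing $\|x\|_C^2=x^TCx$, direct multiplication gives

$$\|M(\Lambda,C)u\|_C^2=u^TM(\Lambda,C)u.\tag{3}$$

When all arcs are congestible, $L_\nu$ is the null space of the flow-conservation matrix of Cho et al. (2000), and $M$ is the matrix in their Eq. (71). We need their derivative formula in the following form.

**Lemma 3.2.** *For each trip table $\nu$ and almost every $\varepsilon$,*

$$\nabla f_\nu(\varepsilon)=-M\big(L_\nu(\varepsilon),\nabla c(f_\nu(\varepsilon))\big).\tag{4}$$

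**Proof.** The list $(R_w(t_\nu(\varepsilon)):w\in W)$ takes finitely many values. On a set where it is constant, with reduced space $\Lambda$, the flow $f_\nu$ stays in a translate of $\Lambda$ and $t_\nu$ stays in a translate of $\Lambda^\perp$. A Lipschitz function has zero derivative almost everywhere on a set where it is constant. Hence, almost everywhere on this set, $\nabla f_\nu=BY$ for some matrix $Y$, and $B^T(I+\nabla c\,BY)=0$. Solving for $Y$ gives (4). □

### 3.2. Regular trip tables

**Definition 3.1.** A trip table is *regular* iff for every $t$ and every choice of $p_w\in R_w(t)$, the family $(p-p_w: w\in W,\ p\in R_w(t)\setminus\{p_w\})$ is linearly independent.

The next lemma shows that regularity may be assumed without loss.

**Lemma 3.3.** *Given trip tables $\nu_n\to\mu$, there are regular trip tables $\nu_n'\to\mu$, with largest demand tending to zero, such that the set $\{\varepsilon:\|\varepsilon\|\le n,\ L_{\nu_n'}(\varepsilon)\ne L_{\nu_n}(\varepsilon)\}$ has measure at most $1/n$.*

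**Proof.** A dependence in Definition 3.1 forces the same linear relation among the numbers $\xi^w_p-\xi^w_{p_w}$. Hence regularity holds for all lists of types outside finitely many hyperplanes. By splitting each pair $w$ into many small pairs and moving their types slightly, we can therefore approximate any trip table $\nu$ by regular tables $\nu^j\to\nu$ with largest demand tending to zero. It suffices to show that $L_{\nu^j}\to L_\nu$ in measure on each ball $D$.

Put $M_j=-\nabla f_{\nu^j}$, $M=-\nabla f_\nu$ and $C=\nabla c(f_\nu)$. By Lemma 3.1, $M_j\to M$ weakly and $\nabla c(f_{\nu^j})\to C$ uniformly on $D$. So by (3) and (4), for each $u$,

$$\int_D\|M_ju\|_C^2=\int_Du^TM_ju+o(1)\ \longrightarrow\ \int_Du^TMu=\int_D\|Mu\|_C^2 .$$

Weak convergence and convergence of norms imply $M_j\to M$ in $L^2(D)$. For distinct tie spaces $\Lambda$, the matrices $M(\Lambda,\nabla c(f))$ are separated uniformly over the cube. The claim follows. □

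### 3.3. Determinantal laws

Let $\Lambda_0$ be a tie space with orthonormal basis matrix $B_0$. Let $\kappa=(\kappa_e:e\in E)$ be nonnegative, with $\kappa_e=0$ whenever $v_e\in\Lambda_0$, and let $C$ be positive definite. For $S\subseteq E$, write $\kappa^S=\prod_{e\in S}\kappa_e$ and $B_S=[B_0,(v_e)_{e\in S}]$.

**Definition 3.2.** The *determinantal law* with parameters $(\Lambda_0,\kappa,C)$ is the law of the column space of $B_S$, when $S$ is chosen with probability proportional to

$$\kappa^S\det(B_S^TCB_S).\tag{5}$$

The determinant is positive if the columns of $B_S$ are independent and zero otherwise. Empty determinants equal one. Now put

$$U=[B_0,(\sqrt{\kappa_e}\,v_e)_{e\in E}],\qquad G=U^TCU+\begin{bmatrix}0&0\\0&I_E\end{bmatrix},\qquad H=UG^{-1}U^T.\tag{6}$$

**Lemma 3.4.** *The matrix $G$ is invertible, and if $\Lambda$ has the law in Definition 3.2, then for all $u\in R^\alpha$ and $z\in R$,*

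$$\mathbb E\,M(\Lambda,C)=H,\qquad \mathbb E\,z^{\dim\Lambda}=\det(I+(z-1)CH),\tag{7}$$

$$\mathbb E\,\|M(\Lambda,C)u-Hu\|_C^2=u^THu-\|Hu\|_C^2=\sum_e\kappa_e\big(v_e\cdot(I-CH)u\big)^2.\tag{8}$$

**Proof.** Expansion in principal minors shows that $\det G$ is the sum of the weights (5), and hence is positive. Differentiating the logarithm of this identity with respect to $C$ gives the first formula in (7). Replacing $C$ by $zC$ multiplies each nonzero weight by $z^{\dim\Lambda}$ and replaces $G$ by $G+(z-1)U^TCU$. This gives the second formula.

The first equality in (8) follows from (3) and (7). For the second, write $G^{-1}U^Tu=(a,a')$ in the blocks of (6). Then $Hu=U(a,a')$ and $U^T(u-CHu)=(0,a')$. So $(Hu)^T(u-CHu)=\|a'\|^2$, with $a'_e=\sqrt{\kappa_e}\,v_e\cdot(I-CH)u$. □

We next attach parameters to an arbitrary population $\mu$. Let $\rho_e$ be the law of $o_e$ under $\mu$. Choose a Borel density $r_e$ for its absolutely continuous part, and a Lebesgue-null Borel set $Z_e$ carrying its singular part. Let $\mu_{e,s}$ be a regular conditional law of $\xi$ given $o_e(\xi)=s$.

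**Definition 3.3.** The *persistent space* of $\mu$ at $t$ is

$$\Lambda_0(t)=\operatorname{span}\{v_e: v_e\cdot t\in Z_e\}.$$

The *leading pair* of a set $R\subseteq P$ with $|R|\ge2$ is the first pair $e\subseteq R$ maximizing $\operatorname{dist}(v_e,\Lambda_0(t))$. The *switching densities* are $\kappa_e(t)=0$ if $v_e\in\Lambda_0(t)$, and otherwise

$$\kappa_e(t)=r_e(v_e\cdot t)\ \mu_{e,\,v_e\cdot t}\{\xi: e\text{ is the leading pair of }R_\xi(t)\}.\tag{9}$$

We write $\pi_\varepsilon$ for the determinantal law with parameters

$$\Lambda_0(t_\mu(\varepsilon)),\qquad \kappa(t_\mu(\varepsilon)),\qquad C(\varepsilon)=\nabla c(f_\mu(\varepsilon)),$$

and $H(\varepsilon)$ for the corresponding matrix (6).

A tie shared by a positive fraction of the population contributes to the persistent space. The number $\kappa_e$ is the density of travelers about to switch between the two patterns in $e$, and the leading pair prevents double counting. The results below hold for any choice of $r_e$, $Z_e$ and $\mu_{e,s}$.

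## 4. Local sensitivity analysis of refined equilibrium arc-flow functions

Fix trip tables $\nu_n\to\mu$, and write $f_n,t_n,L_n$ for $f_{\nu_n},t_{\nu_n},L_{\nu_n}$. In Sections 4.1 and 4.2 we assume, as Lemma 3.3 permits, that each $\nu_n$ is regular and that its largest demand $\tau_n$ tends to zero. The letter $K$ denotes constants independent of $n$. Lebesgue measure on a single point means unit mass.

### 4.1. Volumes of equilibrium regions

Call $S\subseteq E$ *independent* if the vectors $v_e$, $e\in S$, are linearly independent. Let $\Lambda_S$ be their span, and let $V_S$ be the volume of the parallelepiped they generate. For $o\in R^S$ put

$$F_S(o)=\{t:v_e\cdot t=o_e\text{ for all }e\in S\},$$

which is a translate of $\Lambda_S^\perp$. Define a measure on $R^\alpha$ by

$$\sigma_S=V_S\int \mathrm{Leb}_{F_S(o)}\ \prod_{e\in S}d\rho_e(o_e).\tag{10}$$

Define $\sigma_S^n$ in the same way from $\nu_n$. Products of weakly convergent probability measures converge weakly. Hence $\sigma^n_S\to\sigma_S$ vaguely, that is, against continuous functions of compact support.

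For a list $\mathbf w=(w_e:e\in S)$ of origin–destination pairs of $\nu_n$, put

$$T^{\mathbf w}=\prod_{e\in S}T_{w_e},\qquad F(\mathbf w)=F_S\big((o_e(\xi^{w_e}))_{e\in S}\big).$$

Let $I_{\mathbf w}(t)$ be the indicator that $R_{w_e}(t)=e$ for all $e\in S$. Let $g_n(t)\in X_{\nu_n}(t)$ be the loading in which each $w$ takes the first pattern of $R_w(t)$. Define a measure on $R^\alpha\times[0,1]^\alpha$ by

$$m^n_S(\psi)=V_S\sum_{\mathbf w}T^{\mathbf w}\int_{F(\mathbf w)}\psi(t,g_n(t))\,I_{\mathbf w}(t)\,dt.\tag{11}$$

Its $t$-marginal is at most $\sigma_S^n$.

Every subsequence thus has a further subsequence along which each $m_S^n$ converges vaguely to a measure $m_S$, and each indicator $1\{L_n=\Lambda\}$ converges weak-star to a function $q_\Lambda$. We work along such a subsequence. Then $\sum_\Lambda q_\Lambda=1$, and

$$\text{the }t\text{-marginal of }m_S\text{ is at most }\sigma_S.\tag{12}$$

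Let $m_\Lambda$ be the sum of the $m_S$ over independent $S$ with $\Lambda_S=\Lambda$. Put $d_\Lambda(f)=\det(B^T\nabla c(f)B)>0$, where $B$ is an orthonormal basis matrix of $\Lambda$.

**Lemma 4.1.** *For each tie space $\Lambda$ and each continuous $\psi$ with compact support,*

$$\int\psi(t_\mu(\varepsilon),f_\mu(\varepsilon))\,q_\Lambda(\varepsilon)\,d\varepsilon=m_\Lambda(\psi\,d_\Lambda).\tag{13}$$

**Proof.** The graph of $X_{\nu_n}$ is a finite disjoint union of cells $O\times X$. Here $O$ is the set of $t$ with a given list $(R_w(t))_w$, and $X$ is the corresponding set (1). If the ties in the list span $\Lambda$, then $O$ is relatively open in a translate of $\Lambda^\perp$, and $X$ has full dimension in a translate of $\Lambda$.

On such a cell the injective map $(t,f)\mapsto t-c(f)$ has block triangular derivative, with absolute determinant $d_\Lambda(f)$. Therefore

$$\int\psi(t_n,f_n)\,1\{L_n=\Lambda\}\,d\varepsilon=\sum\int_O\int_X\psi\,d_\Lambda\,df\,dt,\tag{14}$$

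where the sum is over the cells whose ties span $\Lambda$.

Group these cells according to the pairs $w_1,\dots,w_j$ that have more than one optimal pattern, together with their sets $R_{w_i}$. Write $|R_{w_i}|=k_i+1$. By regularity $\sum_i k_i=\dim\Lambda$, and $X$ has volume at most $K\prod_iT_{w_i}^{k_i}$. The sets $O$ in one group are disjoint subsets of a single translate of $\Lambda^\perp$, so their total volume over the support of $\psi$ is at most $K$. Since demands sum to one, the groups with some $k_i\ge2$ contribute at most $K\tau_n$ in absolute value.

Each remaining group corresponds to an independent $S$ spanning $\Lambda$ and a list $\mathbf w$. For its cells, $X$ is a parallelepiped of volume $V_ST^{\mathbf w}$ and diameter at most $K\tau_n$, which contains $g_n(t)$. The sets $O$ fill $\{I_{\mathbf w}=1\}$ up to a null subset of $F(\mathbf w)$, because by regularity any further tie has its vector outside $\Lambda$.

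By uniform continuity, the right side of (14) is thus $\sum_Sm_S^n(\psi d_\Lambda)+o(1)$. Letting $n\to\infty$ and using Lemma 3.1 gives (13). □

**Lemma 4.2.** *For each independent $S$, the following hold for $\sigma_S$-almost every $t$.*

*(i) The vectors $v_e$ with $e\in S$ and $v_e\cdot t\in Z_e$ span $\Lambda_0(t)$.*

*(ii) If $e\in E$ and $v_e\notin\Lambda_0(t)$, then for $\mu_{e,v_e\cdot t}$-almost every $\xi$, every pair $e'\subseteq R_\xi(t)$ has $v_{e'}\in\Lambda_0(t)+\operatorname{span}(v_e)$.*

**Proof.** Fix $S_0\subseteq S$, and restrict $\sigma_S$ to the set where $\{e\in S:v_e\cdot t\in Z_e\}=S_0$. Each $\rho_e$ is absolutely continuous outside $Z_e$. So by (10), this restriction is absolutely continuous with respect to $\sigma_{S_0}$. We may therefore discard any Borel set that is Lebesgue-null in every translate $F$ of $\Lambda_{S_0}^\perp$.

If $v_e\notin\Lambda_{S_0}$, then $v_e\cdot t$ is nonconstant on $F$, and so avoids $Z_e$ almost everywhere. This gives $\Lambda_0(t)=\Lambda_{S_0}$, which is (i).

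If in addition $v_{e'}\notin\Lambda_{S_0}+\operatorname{span}(v_e)$, then $v_{e'}\cdot t$ is nonconstant on each slice $F\cap\{v_e\cdot t=s\}$. The law of $o_{e'}$ under $\mu_{e,s}$ has at most countably many atoms. Hence $\mu_{e,s}\{o_{e'}=v_{e'}\cdot t\}=0$ almost everywhere on the slice, and (ii) follows from Fubini's theorem. □

### 4.2. Addition of a tie

We now show that, away from the singular sets, the addition of one tie multiplies the limiting measure by a switching density. The difficulty is that $g_n$ may vary arbitrarily fast, and that the ties of different pairs may be correlated in any way. What makes the argument possible is that $g_n$ has uniformly bounded variation along every line.

For tie spaces $\Lambda\subset\Lambda'$ with $\dim\Lambda'=\dim\Lambda+1$, put

$$E'=\{e:v_e\in\Lambda'\setminus\Lambda\},\qquad N=\{t:v_e\cdot t\in Z_e\text{ for some }e\in E'\},$$

$$\kappa_{\Lambda,\Lambda'}(t)=\sum_{e\in E'}\kappa_e(t)\operatorname{dist}(v_e,\Lambda)^2.$$

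**Lemma 4.3.** *If $S$ is independent, $\Lambda_S=\Lambda$, and $m'=\sum_{e\in E'}m_{S\cup\{e\}}$, then*

$$1\{t\notin N\}\,m'=\kappa_{\Lambda,\Lambda'}(t)\,m_S.\tag{15}$$

**Proof.** Choose a unit vector $u\in\Lambda'\cap\Lambda^\perp$, so that $\operatorname{dist}(v_e,\Lambda)=|v_e\cdot u|$ for $e\in E'$. Write $t=x+su$ with $x\in u^\perp$. By (10), $\sigma_S=\bar\sigma\otimes ds$, where $\bar\sigma$ is a mixture of Lebesgue measures on translates of $\Lambda'^\perp$ in $u^\perp$. Likewise $\sigma_S^n=\bar\sigma^n\otimes ds$, and $\bar\sigma^n\to\bar\sigma$ vaguely.

If $|R_\xi(t)|\ge2$ and all pairs in $R_\xi(t)$ have their vectors in $\Lambda'$, let

$$j_\xi(t)=\max\{|v_e\cdot u|:e\subseteq R_\xi(t)\}.$$

Otherwise let $j_\xi(t)=0$. A nonzero value of $j_\xi$ is the drop in slope of the concave function $s\mapsto\varphi_\xi(x+su)$. Hence the measures on the real line

$$\lambda_{\xi,x}=\sum_sj_\xi(x+su)\,\delta_s,\qquad \lambda_x^n=\int\lambda_{\xi,x}\,d\nu_n(\xi),\qquad\lambda_x=\int\lambda_{\xi,x}\,d\mu(\xi)$$

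have mass at most $\sqrt\alpha$. We proceed in four steps.

*Step 1. For $\bar\sigma$-almost every $x$, we have $\lambda^n_{x_n}\to\lambda_x$ vaguely whenever $x_n\to x$.*

Let $Q$ be the finite set of $s$ for which $v_e\cdot(x+su)=o_e(\xi)$ for some $e\in E'$. Call $(\xi,x)$ *good* if no equation

$$v_{e'}\cdot(x+su)=o_{e'}(\xi),\qquad v_{e'}\notin\Lambda',\tag{16}$$

holds at a point of $Q$. When $\xi$ is fixed and $x$ ranges over a translate of $\Lambda'^\perp$, the set $Q$ does not change, and (16) is a nontrivial affine condition on $x$. So by Fubini's theorem, for $\bar\sigma$-almost every $x$, the point $(\xi,x)$ is good for $\mu$-almost every $\xi$.

At a good point, choose a continuous function $\zeta$ equal to one near $Q$, with compact support on which no equation (16) holds. For all nearby $(\xi',x')$, no equation (16) holds on this support, and every tie from $E'$ occurs where $\zeta=1$. Thus

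$$\lambda_{\xi',x'}=-\zeta(s)\,\frac{d^2}{ds^2}\varphi_{\xi'}(x'+su),$$

which depends vaguely continuously on $(\xi',x')$. The claim follows from the continuous mapping theorem, applied to $\nu_n\otimes\delta_{x_n}\to\mu\otimes\delta_x$.

*Step 2. For $\bar\sigma$-almost every $x$,*

$$1\{x+su\notin N\}\,\lambda_x=\kappa_{\Lambda,\Lambda'}(x+su)\,ds.\tag{17}$$

When $j_\xi(t)>0$, assign this mass to the first pair attaining the maximum in its definition. That pair belongs to $E'$. Let $A_e(t)$ be the set of types whose mass at $t$ is assigned to $e$.

Mass assigned to $e$ lies at the point of the line where $v_e\cdot t=o_e(\xi)$. Outside $N$ we have $o_e(\xi)\notin Z_e$. So conditioning on $o_e$ and changing variables shows that the left side of (17) has density

$$\sum_{e\in E'}|v_e\cdot u|^2\,r_e(v_e\cdot t)\,\mu_{e,v_e\cdot t}(A_e(t)).$$

By Lemma 4.2(i), $\Lambda_0(t)\subseteq\Lambda$ for $\sigma_S$-almost every $t$. By part (ii), all pairs in $R_\xi(t)$ then have their vectors in $\Lambda_0(t)+\operatorname{span}(v_e)\subseteq\Lambda'$, for $\mu_{e,v_e\cdot t}$-almost every $\xi$. On this subspace, $|v\cdot u|$ is a positive multiple of $\operatorname{dist}(v,\Lambda_0(t))$. Hence $A_e(t)$ agrees almost surely with the event in (9), and (17) follows.

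*Step 3. An estimate for finite $n$.*

Let $\psi$ be Lipschitz and vanish unless $x\in Y$ and $s\in J$, where $Y$ is a closed ball in $u^\perp$ and $J$ is a compact interval. Put

$$h_{\mathbf w,x}(s)=\psi(t,g_n(t))\,I_{\mathbf w}(t),\qquad t=x+su.$$

Where $I_{\mathbf w}(t)=1$, regularity shows that a pair $w'$ has $j_{\xi^{w'}}(t)>0$ iff $R_{w'}(t)$ is an element of $E'$. Since $V_{S\cup\{e\}}=V_S|v_e\cdot u|$, it follows from (11) that

$$\sum_{e\in E'}m^n_{S\cup\{e\}}(\psi)=V_S\sum_{\mathbf w}T^{\mathbf w}\int_{F(\mathbf w)\cap u^\perp}\int h_{\mathbf w,x}\,d\lambda_x^n\,dx.\tag{18}$$

The same expression with $ds$ in place of $d\lambda^n_x$ equals $m^n_S(\psi)$.

Along a line, each pattern is optimal for a given type on an interval. So each $w'$ changes its first optimal pattern a bounded number of times. Since demands sum to one, $g_n$ has total variation at most $K$ along the line. Also $I_{\mathbf w}$ is the indicator of an interval there. Hence $h_{\mathbf w,x}$ is a difference of two monotone functions bounded by $K$, uniformly in $n$, $\mathbf w$ and $x$.

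The superlevel sets of a monotone function are intervals. This gives Koksma's inequality,

$$\Big|\int h_{\mathbf w,x}\,d\beta\Big|\le K\|\beta\|_*,$$

for every finite signed measure $\beta$ on $J$, where $\|\beta\|_*$ is the supremum of $|\beta(J')|$ over subintervals $J'\subseteq J$. Let $\chi(t)\in[0,1]$ and $\eta(t)\ge0$ be continuous. Applying (18) to $\chi\psi$, and its counterpart to $\eta\psi$, yields

$$\Big|\sum_{e\in E'}m^n_{S\cup\{e\}}(\chi\psi)-m_S^n(\eta\psi)\Big|\le K\int_Y\|\chi\lambda^n_x-\eta\,ds\|_*\,d\bar\sigma^n(x),\tag{19}$$

with $K$ independent of $\chi$ and $\eta$.

*Step 4. Passage to the limit.*

For fixed $\chi$ and $\eta$, the integrands in (19) are uniformly bounded. Let $x_n\to x$, with $x$ as in Step 1. If the endpoints of intervals $J_n\subseteq J$ converge to $s_1\le s_2$, then all limit points of $(\chi\lambda^n_{x_n})(J_n)$ lie between $(\chi\lambda_x)((s_1,s_2))$ and $(\chi\lambda_x)([s_1,s_2])$. The corresponding integrals of $\eta$ converge. Hence the upper limit of the integrands at $x_n$ is at most the total variation of $\chi\lambda_x-\eta\,ds$ on $J$.

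Now apply Fatou's lemma for varying measures, which follows here from Skorokhod's representation after multiplying $\bar\sigma^n$ by a continuous cutoff. Writing $\lambda=\int\lambda_x\,d\bar\sigma(x)$ for the resulting measure in $t$, and using (17), we obtain

$$|m'(\chi\psi)-m_S(\eta\psi)|\le K\int_{Y\times J}|\chi-1_{N^c}|\,d\lambda+K\int_{Y\times J}|\eta-\kappa_{\Lambda,\Lambda'}|\,d\sigma_S.$$

On $Y\times J$, let $\chi\to1_{N^c}$ in $L^1$ of the sum of $\lambda$ and the $t$-marginal of $m'$. Also let $\eta\to\kappa_{\Lambda,\Lambda'}$ in $L^1(\sigma_S)$, which is possible because (17) makes this function integrable. By (12), we conclude that $m'(1_{N^c}\psi)=m_S(\kappa_{\Lambda,\Lambda'}\psi)$. Such functions $\psi$ determine locally finite measures, so (15) holds. □

### 4.3. The limit law

**Theorem 4.1 [Determinantal Limit Theorem].** *Let $c$ satisfy C1, let $\mu$ be any population, and let $\nu_n\to\mu$ be any sequence of trip tables. Then for every tie space $\Lambda$ and every bounded measurable $D\subseteq R^\alpha$,*

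$$\lim_{n\to\infty}\mathrm{Leb}\{\varepsilon\in D:L_{\nu_n}(\varepsilon)=\Lambda\}=\int_D\pi_\varepsilon(\Lambda)\,d\varepsilon,\tag{20}$$

*where $\pi_\varepsilon$ is the determinantal law of Definition 3.3.*

**Proof.** By Lemma 3.3 we may work under the assumptions of Section 4.1. It suffices to show that every subsequential limit satisfies $q_\Lambda(\varepsilon)=\pi_\varepsilon(\Lambda)$ almost everywhere.

Put $y_\Lambda=q_\Lambda/d_\Lambda(f_\mu)$. By Lemma 4.1, $m_\Lambda$ is the image of $y_\Lambda\,d\varepsilon$ under $\varepsilon\mapsto(t_\mu,f_\mu)$. Below, $\Lambda_0$ and $\kappa$ are evaluated at $t_\mu(\varepsilon)$. By (12) and Lemma 4.2(i), $y_\Lambda=0$ almost everywhere on the set where $\Lambda_0\not\subseteq\Lambda$.

Fix $\Lambda'$, and sum (15) over all independent $S$ that span a hyperplane of $\Lambda'$. Each independent $S'$ spanning $\Lambda'$ appears on the left once for each $e\in S'$, with $S=S'\setminus\{e\}$. By Lemma 4.2(i), the corresponding indicator equals one, $m_{S'}$-almost everywhere, exactly when $v_e\cdot t\notin Z_e$. The number of such $e\in S'$ is $\dim\Lambda'-\dim\Lambda_0(t)$. Hence for almost every $\varepsilon$,

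$$(\dim\Lambda'-\dim\Lambda_0)\,y_{\Lambda'}=\sum_\Lambda\kappa_{\Lambda,\Lambda'}\,y_\Lambda,\tag{21}$$

where $\Lambda$ runs over the tie spaces of codimension one in $\Lambda'$.

Next consider

$$\hat y_\Lambda=\sum_{S:\ \operatorname{range}B_S=\Lambda}\kappa^S\det(B_S^TB_S).$$

Appending a column $v_e$ multiplies a Gram determinant by the squared distance from $v_e$ to the span of the other columns. Counting each $S$ once for each of its elements therefore shows that $\hat y$ also satisfies (21). Moreover $\hat y_{\Lambda_0}=1$, and $\hat y_\Lambda=0$ unless $\Lambda\supseteq\Lambda_0$. By induction on dimension, $y_\Lambda=y_{\Lambda_0}\hat y_\Lambda$ for all $\Lambda$.

Finally, $d_\Lambda(f_\mu)\det(B_S^TB_S)=\det(B_S^TC(\varepsilon)B_S)$ when $B_S$ has range $\Lambda$. So $q_\Lambda$ is proportional to the sum of the weights (5) with range $\Lambda$. Since $\sum_\Lambda q_\Lambda=1$, it equals $\pi_\varepsilon(\Lambda)$. □

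No smaller set of parameters $(\Lambda_0,\kappa)$ would suffice.

**Proposition 4.1.** *Each pair $(\Lambda_0,\kappa)$ allowed in Definition 3.2 occurs, for some population, on a nonempty open set of toll vectors.*

**Proof.** For each $e=\{p,q\}$, with $p$ preceding $q$, form a class of travelers with $\xi_p=0$, $\xi_q=o$, and remaining entries $3,6,9,\dots$. If $v_e\notin\Lambda_0$, give the class mass $2a\kappa_e$, with $o$ uniform on $(-a,a)$. If $v_e\in\Lambda_0$, give it mass $a$, with $o=0$. Choose $a\in(0,1)$ so that the total mass is less than one, and put the remainder on a type with entries $0,3,6,\dots$.

For $t\in\Lambda_0^\perp$ with $\|t\|_1<a$, the natural choices in Definition 3.3 give $\Lambda_0(t)=\Lambda_0$ and $\kappa(t)=\kappa$. For these $t$, the set $X_\mu(t)$ is a continuously varying translate of a fixed polytope of full dimension in $\Lambda_0$. This part of the graph thus contains an $\alpha$-dimensional cell. By invariance of domain, its image under $(t,f)\mapsto t-c(f)$ has nonempty interior. □

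### 4.4. Accuracy of local linearization

**Theorem 4.2 [Error Theorem].** *Under the hypotheses of Theorem 4.1, the following hold, with $C=C(\varepsilon)$, $H=H(\varepsilon)$ and $\kappa=\kappa(t_\mu(\varepsilon))$.*

*(i) $\nabla f_\mu=-H$ almost everywhere, and $\int_D\nabla f_n\,d\varepsilon\to-\int_DH\,d\varepsilon$.*

*(ii) For each $u\in R^\alpha$, both of the limits*

$$\lim_{n\to\infty}\int_D\|\nabla f_nu-\nabla f_\mu u\|_C^2\,d\varepsilon$$

*and*

$$\lim_{\delta\to0}\lim_{n\to\infty}\int_D\Big\|\frac{f_n(\varepsilon+\delta u)-f_n(\varepsilon)}{\delta}-\nabla f_n(\varepsilon)u\Big\|_C^2d\varepsilon$$

*are equal to*

$$\int_D\sum_e\kappa_e\big(v_e\cdot(I-CH)u\big)^2\,d\varepsilon.\tag{22}$$

*(iii) If $\kappa=0$ almost everywhere on $D$, then $\nabla f_n\to\nabla f_\mu$ in $L^2(D)$. Otherwise no subsequence of $\nabla f_n$ converges in measure on $D$.*

**Proof.** By Lemmas 3.1 and 3.2,

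$$\nabla f_n=-\sum_\Lambda1\{L_n=\Lambda\}\,M(\Lambda,C)+o(1)$$

in $L^\infty(D)$. So by Theorem 4.1 and (7), the weak-star limit of $\nabla f_n$ is $-H$. By Lemma 3.1 it is also $\nabla f_\mu$, which proves (i).

The first limit in (ii) follows in the same way from (8). For the second, the difference quotient of $f_n$ converges uniformly on $D$ to that of $f_\mu$. The latter converges boundedly almost everywhere to $-Hu$ as $\delta\to0$.

The first claim of (iii) follows from (ii). If a subsequence converged in measure, then by boundedness it would converge in $L^2(D)$ to its weak limit, and (22) would vanish for every $u$. But wherever $\kappa_e>0$, the law $\pi_\varepsilon$ gives positive probability to both $\Lambda_0$ and $\Lambda_0+\operatorname{span}(v_e)$. These spaces have different matrices $M$, so (8) is positive for some coordinate vector $u$. □

Part (i) joins two familiar formulas. When $\kappa=0$, it gives $H=M(\Lambda_0,C)$, as in the reduction method. When $\Lambda_0=\{0\}$, it gives

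$$H=\Sigma(I+C\Sigma)^{-1},\qquad \Sigma=\sum_e\kappa_ev_ev_e^T,$$

as in stochastic user equilibrium.

In the latter case $\pi_\varepsilon(\{0\})=1/\det(I+C\Sigma)$. Wherever $L_n=\{0\}$, the flow $f_n$ is locally constant. So at least this limiting fraction of toll vectors are (nonstrict) local optima of *every* objective that depends only on the flows on $A$, and a gradient method started at one of them does not move.

If $C$ is symmetric, then $C^{1/2}M(\Lambda,C)C^{1/2}$ is an orthogonal projection, and its mean $C^{1/2}HC^{1/2}$ has eigenvalues $\theta_i\in[0,1]$. By (7), $\dim\Lambda$ is distributed as a sum of independent Bernoulli variables with means $\theta_i$. Hence, in the Frobenius norm,

$$\mathbb E\,\big\|C^{1/2}(M(\Lambda,C)-H)C^{1/2}\big\|_F^2=\sum_i\theta_i(1-\theta_i)=\operatorname{Var}(\dim\Lambda).$$

The limiting error of the derivative thus equals the variance of the number of independent arc flows in the reduction. In an eigendirection with $\theta_i>0$, the ratio of mean-square error to squared response is $(1-\theta_i)/\theta_i$.

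The law itself carries more information than $H$. For example, take $P=\{0,1\}^2$ and $\Lambda_0=\{0\}$. Weights 2 on the directions $(1,0)$ and $(0,1)$ give $\Sigma=2I$, and so do weights 1 on $(1,1)$ and $(1,-1)$. The two laws charge different lines. So Theorem 4.1 cannot be deduced from the minors of the limiting Jacobian.

## 5. Numerical example

Consider three parallel congestible arcs with $c_a(f)=f_a$, reached by constant-cost connectors. Let the negatives of the three connector costs be independent standard Gumbel variables under $\mu$. The limiting shares are then the logit shares $x_a(t)=e^{-t_a}/\sum_be^{-t_b}$. Here $\Lambda_0=\{0\}$, and the switching density between arcs $a$ and $b$ is $x_ax_b$.

The law $\pi_\varepsilon$ is continuous in $\varepsilon$, so its value at zero describes the limit for small toll domains around zero. There $f=(1/3,1/3,1/3)$, $C=I$, and all three switching densities equal $1/9$. The weights (5) sum to $16/9$ and are shown in Table 1.

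**Table 1.** Limit law of the reduced space at $\varepsilon=0$

| Reduced space | Weight | Probability | Computed $\partial f_1/\partial\varepsilon_1$ |
|---|---|---|---|
| $\{0\}$ | $1$ | $9/16$ | $0$ |
| span of $(0,1,-1)$ | $2/9$ | $1/8$ | $0$ |
| span of $(1,-1,0)$ | $2/9$ | $1/8$ | $-1/2$ |
| span of $(1,0,-1)$ | $2/9$ | $1/8$ | $-1/2$ |
| $\{z:z_1+z_2+z_3=0\}$ | $1/9$ | $1/16$ | $-2/3$ |

The mean of the last column is $-1/6$, which is the derivative of the limiting flow. No trip table produces this value from (4). In the limit, the computed derivative says with probability $11/16$ that a toll on arc 1 has no effect on its flow.

For $u=(1,0,0)$, the mean-square error (8) is $1/8$, while the squared response $\|Hu\|^2$ is $1/24$. Local linearization therefore has three times the mean-square error of predicting no change. By Theorem 4.1, these figures are the same whether the trip tables come from a regular grid of types, a random sample, or any other convergent discretization.

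## 6. Further reading

See Billingsley (1999) for the results on weak convergence, Kuipers and Niederreiter (1974) for Koksma's inequality, and Huber and Sturmfels (1995) for the mixed subdivisions that underlie Lemma 4.1.
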